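\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{{}_{\rm c}D^\alpha_-}
\newcommand{\DP}{D^\alpha_+}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ima}{Im}

\begin{document}

\title[Caputo control problems with equality state constraints]{Caputo optimal control problems with regular equality state constraints. A Pontryagin principle and a Noether theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourdin characterized the critical points of smooth, unconstrained Caputo optimal control problems by a fractional Pontryagin system, and derived a Noether theorem for this system. We extend these results, for orders $0<\alpha<1$ and bounded controls, to problems whose state must remain on a manifold $g(q,t)=0$ of class $\CC^3$. Inequality state constraints, endpoint constraints and closed, possibly nonsmooth and nonconvex, mixed constraints are allowed at the same time. Under a regularity condition of Aubin type along the optimal control, we prove a Pontryagin principle with nontrivial multipliers. The Hamiltonian is minimized over the regular control values that produce the same normal velocity as the optimal one.

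The reaction of the manifold is the derivative of order $\alpha$ of an integrable function. Examples with $\CC^\infty$ data show that this order cannot be lowered, that the restriction on the normal velocity is needed, and that the regularity condition cannot be omitted. For smooth problems with a free endpoint, no other constraint and a rank condition, we also characterize the critical points. Finally, symmetries acting affinely on the state give a constant of motion along all these extremals.
\end{abstract}

\maketitle

\section*{Introduction}

Fractional optimal control deals with the minimization of a cost along the solutions of a system with memory, such as the Caputo system $\cD q=f(q,u,t)$. Following Agrawal \cite{agra} and Frederico and Torres \cite{fred}, Bourdin \cite{bour} studied this problem with $\CC^2$ data, a globally Lipschitz dynamics, a fixed initial point and no other constraint. He proved that a control is a critical point of the cost exactly when it solves a \emph{fractional Pontryagin system}. He also associated with each symmetry a constant of motion, given by a series, along those $\CC^\infty$ solutions which satisfy a convergence condition.

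The necessary condition has since been strengthened to a maximum principle, see \cite{kamo,ali,lin}. Bergounioux and Bourdin \cite{berg} treat control constraints together with constraints on both endpoints. Moon \cite{moon} adds inequality state constraints, in the setting of singular Volterra equations. These are the results closest to ours. In both, the dynamics is differentiable in the state and the control set does not depend on the state. Problems with state or mixed constraints are proposed as a direction of research in \cite{ali}.

None of these theorems gives information when the state is confined to a manifold $g(q,t)=0$. If this constraint is written as two inequalities, the necessary conditions hold trivially for every admissible pair. For ordinary differential equations one differentiates the constraint instead, but the Caputo derivative has no local chain rule. To our knowledge, such constraints have only been handled in the fractional calculus of variations, that is for $f=u$ and free velocities, where an Euler--Lagrange equation is derived with a function as multiplier \cite{alme1,alme2}.

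Our main result, Theorem~\ref{main}, is a Pontryagin principle for Caputo systems under equality state constraints. It also allows inequality state constraints, a closed set of endpoints and a closed mixed constraint $(q,u)\in S(t)$. In particular it covers nonconvex fractional differential inclusions. We assume that $0<\alpha<1$, that controls are bounded, that $g$ is $\CC^3$, and that the constraints satisfy a regularity condition (R) along the optimal control. We do not consider the fractional costs of \cite{berg} or the general kernels of \cite{lin,moon}.

The proof turns the manifold into a mixed constraint with a nonlinear memory term, and shows that this term is causal and compact. Several ingredients come from the theory of order one. The form of the adjoint inclusion is that of \cite{ioff1,clar,pinh}, and the minimum condition at regular values is due to Ioffe \cite{ioff2}. We use Ekeland's principle \cite{ekel}, Clarke's decoupling \cite{clar}, Filippov's iteration and diffuse perturbations \cite{liyo}. To localize the constraints without losing control of the multipliers, we make the radius of localization one of the unknowns.

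We obtain in addition:
\begin{itemize}
\item a characterization of critical points on a manifold, for smooth free-endpoint problems with a rank condition, which contains that of \cite{bour} for $\alpha<1$ (Theorem~\ref{crit});
\item examples showing that the multiplier can be a distribution of order exactly $\alpha$, so that a theory with measure multipliers cannot suffice, and that (R) cannot be omitted;
\item a Noether theorem for the constrained, nonsmooth extremals, for symmetries that are affine in the state (Theorem~\ref{noether}).
\end{itemize}

Section~\ref{s1} collects the tools from fractional calculus. Section~\ref{s2} presents the problem and the optimality conditions. The examples are in Section~\ref{s3} and the conservation law is in Section~\ref{s4}. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Definitions and tools from fractional calculus}\label{s1}

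Throughout, $a<b$ and $0<\alpha<1$. We set $\rho=4/\alpha$, $\rho'=\rho/(\rho-1)$ and $\gamma=2\alpha/3$, so that
$\alpha/2<\gamma<\alpha-1/\rho$. Lebesgue spaces $L^r$, with norm $\|\cdot\|_r$, and H\"older spaces $\CC^\beta$ are taken on $[a,b]$. The letter $c$ denotes constants which may change from line to line.

\subsection{Fractional operators}

The Riemann--Liouville integrals of order $\beta>0$ are
\[
I^\beta_-w(t)=\frac1{\Gamma(\beta)}\int_a^t(t-s)^{\beta-1}w(s)\,ds,\qquad
I^\beta_+w(t)=\frac1{\Gamma(\beta)}\int_t^b(s-t)^{\beta-1}w(s)\,ds .
\]
They are adjoint to each other, and they extend to finite measures. We put $\DP=-\frac{d}{dt}I^{1-\alpha}_+$ in the sense of distributions. States belong to
\[
\A^d=\{q=A+I^\alpha_-w:\ A\in\R^d,\ w\in L^\infty([a,b],\R^d)\},
\]
and the Caputo derivative of such a function is $\cD q=w$. Every $\CC^1$ function $q$ is in $\A^d$, with $\cD q=I^{1-\alpha}_-\dot q$. For $1/\alpha<r\le\infty$, the operator $I^\alpha_-$ is bounded from $L^r$ to $\CC^{\alpha-1/r}$ \cite[\S3.3]{samk}. Hence it is compact from $L^\rho$ to $\CC^\gamma$.

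Continuous functions on $[a,b]$ are extended to the left by their value at $a$. Let $\Lambda(\tau)=\alpha\tau^{-1-\alpha}/\Gamma(1-\alpha)$. For $q\in\CC^1$, an integration by parts gives Marchaud's formula
\begin{equation}\label{march}
\cD q(t)=\int_{-\infty}^t\big(q(t)-q(s)\big)\Lambda(t-s)\,ds .
\end{equation}

\subsection{A chain rule with memory}

The next identity is well known for smooth functions, see \cite{zach,alik} for closely related forms. We need it in $\A^d$.

\begin{lemma}\label{chain}
Let $F\in\CC^2(\R^d,\R^k)$ and $Q(x,x')=-\int_0^1(1-\theta)F''(x+\theta(x'-x))\,d\theta$. For $q\in\CC^\gamma$ put
\[
R_F[q](t)=\int_{-\infty}^tQ\big(q(t),q(s)\big)\big[q(t)-q(s),q(t)-q(s)\big]\Lambda(t-s)\,ds .
\]
If $q\in\A^d$, then $F(q)\in\A^k$ and $\cD F(q)=F'(q)\,\cD q+R_F[q]$.
\end{lemma}

\begin{proof}
Let $\beta_1+\beta_2>\alpha$. By dominated convergence, the trilinear map
\begin{equation}\label{tri}
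(\mathsf Q,q_1,q_2)\longmapsto\int_0^\infty \mathsf Q(t,t-\tau)\big[q_1(t)-q_1(t-\tau),\,q_2(t)-q_2(t-\tau)\big]\Lambda(\tau)\,d\tau
\end{equation}
is bounded from $\CC^0([a,b]^2)\times\CC^{\beta_1}\times\CC^{\beta_2}$ to $\CC^0$. So $R_F:\CC^\gamma\to\CC^0$ is continuous. Let $q=A+I^\alpha_-w$. If $w\in\CC_c^\infty(a,b)$, then $q$ is smooth, and \eqref{march} and Taylor's formula give
$F(q)-F(A)=I^\alpha_-(F'(q)w+R_F[q])$. Both sides are continuous in $w\in L^\rho$, so the equality holds for all $w\in L^\infty$.
\end{proof}

Now let $g\in\CC^3(\R^d\times\R,\R^k)$ and let $\iota(t)=t$ on $[a,b]$. Define
\[
R[q]=R_g[(q,\iota)]+g_t(q,\cdot)\,\cD\iota,\qquad Y(A,w)=(q,R[q])\quad\text{where }q=A+I^\alpha_-w .
\]
Lemma~\ref{chain}, applied to the curve $(q,\iota)$, gives
\begin{equation}\label{cg}
\cD\big(g(q,\cdot)\big)=g_x(q,\cdot)\,\cD q+R[q]\qquad(q\in\A^d).
\end{equation}

\begin{lemma}\label{memory}
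The maps $R:\CC^\gamma\to\CC^0$ and $Y:\R^d\times L^\rho\to\CC^0$ are $\CC^1$, with derivatives bounded on bounded sets. The value $R[q](t)$ depends only on $q|_{[a,t]}$. The map $Y$ sends weakly convergent sequences to uniformly convergent ones, and on bounded sets
\begin{equation}\label{causal}
|Y(A,w)(t)-Y(A,w')(t)|\le c\,\|w-w'\|_{L^\rho(a,t)} .
\end{equation}
If $q,z\in\A^d$, then $g_x(q,\cdot)z\in\A^k$ and
\begin{equation}\label{lin}
\cD(g_xz)=g_x\,\cD z+g_{xx}[\cD q,z]+R'[q]z .
\end{equation}
Moreover $\|R'[q]z\|_\infty\le c(q,\beta)\|z\|_{\CC^\beta}$ for such $q,z$ and every $\beta\in(0,\alpha]$.
\end{lemma}

\begin{proof}
Here $Q$ is $\CC^1$, so the associated superposition operator is $\CC^1$ between spaces of continuous functions. The differentiability and the bounds follow from \eqref{tri} with $\beta_1=\beta_2=\gamma$. Causality is clear from the definition, and \eqref{causal} follows by cutting $w$ and $w'$ off after time $t$. The weak continuity comes from the compactness of $I^\alpha_-$. To get \eqref{lin}, write \eqref{cg} in integral form for $q+\theta z$ and differentiate at $\theta=0$. Finally $q\in\CC^\alpha$, so the last estimate is \eqref{tri} with the exponents $(\alpha,\alpha)$ and $(\alpha,\beta)$.
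\end{proof}

We shall also use an inequality of Gronwall type.

\begin{lemma}\label{gron}
Let $P\in L^{\rho'}$ satisfy $\|P\|_{L^{\rho'}(t,b)}\le c_0+c_1\|P\|_{L^1(t,b)}$ for all $t\in[a,b]$. Then $\|P\|_{\rho'}\le c\,c_0$, where $c$ depends only on $c_1$, $\rho$ and $b-a$.
\end{lemma}

\begin{proof}
Put $n(t)=\|P\|_{L^{\rho'}(t,b)}$. If $c_1\tau^{1/\rho}\le1/2$, H\"older's inequality gives
$n(t-\tau)\le c_0+\frac12n(t-\tau)+c_1(b-a)^{1/\rho}n(t)$. Start from $n(b)=0$ and iterate finitely many times.
\end{proof}

\section{A class of constrained fractional optimal control problems}\label{s2}

\subsection{Statement of the problem and the classical strategy}\label{s21}

We minimize
\[
\LL(q,u)=\ell\big(q(a),q(b)\big)+\int_a^bL(q,u,t)\,dt
\]
over the \emph{admissible pairs}. These are the $(q,u)\in\A^d\times L^\infty([a,b],\R^m)$ such that
\[
\left\{\begin{array}{ll}
\cD q=f(q,u,t),\quad (q(t),u(t))\in S(t)&\text{for a.e. }t,\\[2pt]
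g(q(t),t)=0,\quad h_i(q(t),t)\le0\ \ (1\le i\le k')&\text{for all }t,\\[2pt]
(q(a),q(b))\in C .
\end{array}\right.
\]
The cases $k=0$ and $k'=0$ are allowed. Write $M(t)=\{x:g(x,t)=0\}$. We fix an admissible pair $(\bar q,\bar u)$ and put $\bar A=\bar q(a)$, $\bar w=\cD\bar q$ and $\bar e=(\bar q(a),\bar q(b))$. The following assumptions hold in the rest of the paper.
\begin{itemize}
\item The functions $f(x,v,t)\in\R^d$ and $L(x,v,t)\in\R$ are measurable in $t$ and $\CC^1$ in $(x,v)$. They and their first derivatives in $(x,v)$ are bounded on bounded sets. The function $\ell$ is $\CC^1$, and $h$ and $h_x$ are continuous.
\item The sets $S(t)\subset\R^d\times\R^m$ are closed and depend measurably on $t$. The set $C$ is closed and, without loss of generality, contained in $M(a)\times M(b)$.
\item The function $g$ is $\CC^3$, and $g_x(\bar q(t),t)$ has rank $k$ for every $t$.
\end{itemize}
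We call $(\bar q,\bar u)$ a \emph{Pontryagin minimizer} if for every $c_0$ there is $\delta_0>0$ such that $\LL(q,u)\ge\LL(\bar q,\bar u)$ for all admissible pairs with $\|u\|_\infty\le c_0$ and $\|q-\bar q\|_\infty+\|u-\bar u\|_1\le\delta_0$. Global minimizers have this property.

At order one, the constraint $g=0$ is replaced by the pointwise condition $g_xf+g_t=0$. This cannot be done here. On the sphere $|x|=1$, for instance, \eqref{cg} reads
\[
2q(t)\cdot\cD q(t)=\int_{-\infty}^t|q(t)-q(s)|^2\Lambda(t-s)\,ds ,
\]
so only constant curves have a tangent fractional velocity. The normal velocity is determined by the whole past. We therefore treat $r=R[q]$ as an additional variable. For $y=(x,r)\in\R^{d+k}$ we set
\[
\Omega_t(y)=\{v:\ (x,v)\in S(t),\ g_x(x,t)f(x,v,t)+r=0\},\qquad G(t)=\{(y,v):v\in\Omega_t(y)\} .
\]
Let $\bar y=Y(\bar A,\bar w)$. By \eqref{cg}, for a.e. $t$ the set $\Omega_t(\bar y(t))$ is equal to
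\[
U(t)=\Big\{v:\ (\bar q(t),v)\in S(t),\ \ g_x(\bar q(t),t)\big(f(\bar q(t),v,t)-\bar w(t)\big)=0\Big\} .
\]

\begin{definition}
Let $\kappa\ge1$. A value $v\in U(t)$ is \emph{$\kappa$-regular} if the following holds. Whenever $y,y'$ are at distance less than $1/\kappa$ from $\bar y(t)$, and $v'\in\Omega_t(y)$ satisfies $|v'-v|<1/\kappa$, there is $v''\in\Omega_t(y')$ with $|v''-v'|\le\kappa|y'-y|$. A value is \emph{regular} if it is $\kappa$-regular for some $\kappa$.
\end{definition}

This is the Aubin property of $\Omega_t$. Our constraint qualification concerns the reference control only:
\begin{equation}\tag{R}\label{R}
\text{there is $K\ge1$ such that $\bar u(t)$ is $K$-regular for a.e. }t .
\end{equation}
It holds in the following standard situations.
\begin{itemize}
\item Let $k=0$ and $S(t)=\{(x,v):v\in F(x,t)\}$, where $F$ is Lipschitz in $x$ for the Hausdorff distance, uniformly in $t$. For example, $F$ may be any fixed closed set. Then \eqref{R} holds and all values are regular.
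\item Let $v=(v^1,v^2)$ and $S(t)=\R^d\times U_1\times\R^{m_2}$ with $U_1$ closed. Suppose that $f_x$ and $f_v$ are continuous in $(x,v,t)$, and that $g_xf_{v^2}$ has an essentially bounded right inverse along $(\bar q,\bar u)$. The implicit function theorem gives \eqref{R}. It also shows that $v\in U(t)$ is regular if $g_xf_{v^2}$ is onto at $(\bar q(t),v,t)$.
\end{itemize}

\subsection{The Pontryagin principle}\label{s22}

The Hamiltonian is $H(x,v,p,\lambda,t)=\lambda L(x,v,t)+p\cdot f(x,v,t)$. With this sign, which is that of \cite{bour}, it is to be minimized. For a closed set $E$, a vector $n$ is a regular normal at $e\in E$ if $n\cdot(e'-e)\le o(|e'-e|)$ for $e'\in E$. The limiting normal cone $N_E(e)$ consists of the limits of regular normals at points tending to $e$, and it has a closed graph \cite[Chapter 6]{rock}. Omitted arguments are those of the reference pair.

\begin{theorem}\label{main}
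Let $(\bar q,\bar u)$ be a Pontryagin minimizer satisfying \eqref{R}. There exist $\lambda\ge0$, a vector $\zeta=(\zeta_a,\zeta_b)\in N_C(\bar e)$, finite nonnegative measures $\mu_i$ supported in $\{t:h_i(\bar q(t),t)=0\}$, and functions $p,\xi$ with values in $\R^d$ and $\nu$ with values in $\R^k$, belonging to $L^r$ for all $1\le r<1/(1-\alpha)$, with the following properties.
\begin{enumerate}
\item[(i)] \emph{Nontriviality:} $(\lambda,\mu,p)\ne0$.
\item[(ii)] \emph{Adjoint equation and transversality:} for every $z\in\A^d$,
\[
\int_a^bp\cdot\cD z\,dt=\int_a^b\big(\xi\cdot z+\nu\cdot\cD(g_xz)\big)dt+\int_{[a,b]}h_xz\cdot d\mu+\big(\lambda\nabla\ell(\bar e)+\zeta\big)\cdot\big(z(a),z(b)\big).
\]
\item[(iii)] \emph{Stationarity:} $(p(t),\xi(t))\in\co\Sigma(t)$ for a.e. $t$. Here $\Sigma(t)$ is the set of $(p',\xi')$ such that $p'-p(t)\in\Ima g_x^T$ and
\[
\big(\xi'-H_x(\bar q,\bar u,p',\lambda,t),\,-H_v(\bar q,\bar u,p',\lambda,t)\big)\in N_{S(t)}(\bar q(t),\bar u(t)) .
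\]
\item[(iv)] \emph{Minimum condition:} for a.e. $t$ and every regular $v\in U(t)$,
\[
H(\bar q(t),\bar u(t),p(t),\lambda,t)\le H(\bar q(t),v,p(t),\lambda,t) .
\]
\end{enumerate}
\end{theorem}

Condition (ii) is the weak form of
\[
\DP p=\xi+g_x^T\DP\nu+h_x^T\mu .
\]
It gives a meaning to the product of the H\"older function $g_x^T$ with the distribution $\DP\nu$. If the normal cone to $S(t)$ is convex, then (iii) is simply $(\xi-H_x,-H_v)\in N_{S(t)}$. Neither $\nu$ nor $\zeta$ appears in (i). This matters because $g=0$ is imposed twice at the endpoints, so that for $k\geq1$ conditions (ii)--(iv) always have a solution with $(\lambda,\mu,p)=0$ and $(\nu,\zeta)\ne0$.

The proof rests on three lemmas. For $P\in\R^d$ and a given $\lambda\ge0$, put
\[
\mathcal N(t,P)=\big\{\eta\in\R^{d+k}:\ \big(\eta-(H_x,0),-H_v\big)\in N_{G(t)}(\bar y(t),\bar u(t))\big\},
\]
where the derivatives of $H$ are taken at $(\bar q,\bar u,P,\lambda,t)$.

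\begin{lemma}\label{normal}
Assume \eqref{R}. For a.e. $t$, if $|y-\bar y(t)|$ and $|v-\bar u(t)|$ are less than $1/K$, then
\begin{equation}\label{slope}
(\eta,n)\in N_{G(t)}(y,v)\ \Longrightarrow\ |\eta|\le K|n| .
\end{equation}
Consider the invertible change of unknowns $(p,\xi,\nu)\mapsto(P,\eta)$ given by
\begin{equation}\label{change}
P=p-g_x^T\nu,\qquad\eta=\big(\xi+g_{xx}[\bar w,\cdot]^T\nu,\ \nu\big).
\end{equation}
Then {\rm(iii)} is equivalent to $\eta(t)\in\co\mathcal N(t,P(t))$ a.e., and it implies
\begin{equation}\label{est}
|\xi|+|\nu|\le c\,(\lambda+|P|)\quad\text{a.e.}
\end{equation}
Condition {\rm(ii)} is equivalent to the following identity for all $z\in\A^d$:
\begin{equation}\label{adjP}
\int_a^bP\cdot\cD z\,dt=\int_a^b\eta\cdot(z,R'[\bar q]z)\,dt+\int_{[a,b]}h_xz\cdot d\mu+\big(\lambda\nabla\ell(\bar e)+\zeta\big)\cdot\big(z(a),z(b)\big).
\end{equation}
\end{lemma}

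\begin{proof}
Let $(\eta,n)$ be a regular normal. For small $\theta>0$ there is $v'\in\Omega_t(y+\theta\eta)$ with $|v'-v|\le K\theta|\eta|$. Hence $\theta|\eta|^2-K\theta|\eta||n|\le o(\theta)$. This proves \eqref{slope} for regular normals, and then for their limits. In particular $\mathcal N(t,P)$ is compact and lies in a ball of radius $c(\lambda+|P|)$.

The diffeomorphism $(x,r,v)\mapsto(x,v,r+g_xf)$ maps $G(t)$ onto $S(t)\times\{0\}$. Therefore
\[
N_{G(t)}=\big\{\big(n_x+\partial_x(\nu'\cdot g_xf),\ \nu',\ n_v+\partial_v(\nu'\cdot g_xf)\big):\ (n_x,n_v)\in N_{S(t)},\ \nu'\in\R^k\big\}.
\]
It follows that the injective affine map $(\eta_x',\nu')\mapsto(P+g_x^T\nu',\,\eta'_x-g_{xx}[\bar w,\cdot]^T\nu')$ sends $\mathcal N(t,P)$ onto $\Sigma(t)$. It sends $\eta$ to $(p,\xi)$. This gives the first equivalence and \eqref{est}. The second equivalence is \eqref{lin}.
\end{proof}

\begin{lemma}\label{dense}
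Assume \eqref{R}. There are $v_1,v_2,\ldots\in L^\infty$ such that each $v_i(t)\in U(t)$ is regular for a.e. $t$, with a constant independent of $t$, and such that for a.e. $t$ every regular value lies in the closure of $\{v_i(t):i\ge1\}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appdense}.
\end{proof}

\begin{lemma}[Approximate multipliers]\label{approx}
Let $(\bar q,\bar u)$ be a Pontryagin minimizer. Let $v_0=\bar u,v_1,\dots,v_n\in L^\infty$ be $\kappa$-regular for a.e. $t$, and let $\eps_0>0$. There exist $A\in\R^d$, a bounded measurable selection $(y,v)=(x,r,v)$ of $G$, a measurable set $E$, a point $e_0\in C$, and multipliers $\lambda\ge0$, $\zeta\in\R^{2d}$, $\mu\ge0$, $\eta\in L^\infty$, $P\in L^{\rho'}$ such that, with $w=f(x,v,t)$ and $q=A+I^\alpha_-w$, the following holds.
\begin{enumerate}
\item[(a)] $|A-\bar A|+\|w-\bar w\|_\rho+|e_0-\bar e|+|E|\le\eps_0$. Outside $E$, both $|y-\bar y|$ and $|v-\bar u|$ are less than $1/\kappa$.
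\item[(b)] Each of the following numbers is at most $\eps_0$:
\begin{gather*}
\big|\lambda+|\zeta|+\|\mu\|-1\big|,\qquad\dist(\zeta,N_C(e_0)),\qquad\mu_i\{t:h_i(q(t),t)\le0\},\\
|g_x(\bar q(b),b)\zeta_b-g_x(\bar q(a),a)\zeta_a| .
\end{gather*}
Here $\|\mu\|$ is the sum of the masses of the $\mu_i$.
\item[(c)] Let $T(z)$ be the right side of \eqref{adjP}, written with $q$ in place of $\bar q$. Then $|\int P\cdot\omega\,dt-T(B+I^\alpha_-\omega)|\le\eps_0|B|$ for all $B\in\R^d$ and $\omega\in L^\rho$.
\item[(d)] Almost everywhere outside $E$, the vector $(\eta-(H_x,0),-H_v)$, computed at $(x,v,P,\lambda,t)$, is within $\eps_0$ of $N_{G(t)}(y,v)$. Moreover $\|\eta\|_{L^1(E)}\le\eps_0(1+\|P\|_{\rho'})$.
\item[(e)] For a.e. $t$ and each $i\le n$, there are $x'$ and $v'$, within $1/\kappa$ of $\bar q(t)$ and $v_i(t)$ respectively, such that $H(x(t),v(t),P(t),\lambda,t)\le H(x',v',P(t),\lambda,t)+\eps_0$.
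\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices~\ref{appspace}--\ref{appvar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take the $v_i$ of Lemma~\ref{dense}. For each $n$, choose $\kappa_n\ge\max(n,K)$ such that $v_1,\dots,v_n$ are $\kappa_n$-regular. Apply Lemma~\ref{approx} with $\eps_0=2^{-n}$, and mark the resulting objects with a superscript $n$. In this proof the constants do not depend on $n$.

\emph{Bounds.} By (a), (d) and \eqref{slope},
\begin{equation}\label{good}
|\eta^n|\le c(1+|P^n|)\quad\text{outside }E^n .
\end{equation}
In (c), take $B=0$ and $\omega$ supported in $[t,b]$. Then $z=I^\alpha_-\omega$ and $R'[q^n]z$ vanish on $[a,t]$, and they are bounded by $c\|\omega\|_\rho$. Hence
\[
\|P^n\|_{L^{\rho'}(t,b)}\le c\big(1+\|\eta^n\|_{L^1(t,b)}\big)\le c\big(1+2^{-n}\|P^n\|_{\rho'}\big)+c\|P^n\|_{L^1(t,b)} .
\]
By Lemma~\ref{gron}, $(P^n)$ is bounded in $L^{\rho'}$. So $\eta^n1_{E^n}\to0$ in $L^1$, and $\eta^n(1-1_{E^n})$ is bounded in $L^{\rho'}$.

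\emph{Limits.} Along a subsequence, the latter functions converge weakly to some $\eta$, while $\lambda^n\to\lambda$, $\zeta^n\to\zeta$ and $\mu^n\to\mu$ weakly$^*$. Since $q^n\to\bar q$ in $\CC^\gamma$, (b) gives the condition on the supports of the $\mu_i$, the inclusion $\zeta\in N_C(\bar e)$, and
\begin{equation}\label{norm}
\lambda+|\zeta|+\|\mu\|=1,\qquad g_x(\bar q(a),a)\zeta_a=g_x(\bar q(b),b)\zeta_b .
\end{equation}
By Lemma~\ref{memory}, the functionals $T^n$ are uniformly bounded on $\CC^\gamma$ and converge pointwise to the right side of \eqref{adjP}. The convergence is then uniform on compact sets. Since $I^\alpha_-:L^\rho\to\CC^\gamma$ is compact, (c) shows that $P^n$ converges \emph{strongly} in $L^{\rho'}$ to a function $P$ satisfying \eqref{adjP}. We may assume that $P^n\to P$ a.e. Define $(p,\xi,\nu)$ by \eqref{change}. Then (ii) holds.

\emph{Pointwise conditions.} Almost every $t$ lies in only finitely many $E^n$. For a.e. such $t$, we have $(y^n(t),v^n(t))\to(\bar y(t),\bar u(t))$, and $\eta^n(t)$ is bounded by \eqref{good}. By (d), its cluster points lie in the compact set $\mathcal N(t,P(t))$. By Mazur's lemma, convex combinations of tails of $(\eta^n)$ converge to $\eta$ a.e. Thus $\eta(t)\in\co\mathcal N(t,P(t))$, which is (iii).

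Passing to the limit in (e) gives the inequality of (iv) with $P$ in place of $p$, for every $v=v_i(t)$. By continuity it holds for every regular $v$. The difference between the two Hamiltonians is $\nu\cdot g_xf$, which is constant on $U(t)$. This proves (iv).

\emph{Integrability.} By \eqref{adjP} and the last estimate of Lemma~\ref{memory}, we have $|\int P\cdot\omega|\le c_\beta\|I^\alpha_-\omega\|_{\CC^\beta}$ for all $\beta\in(0,\alpha]$ and $\omega\in L^\infty$. Hence $P$ acts continuously on $L^s$ for all $s>1/\alpha$, that is, $P\in L^r$ for all $r<1/(1-\alpha)$. By \eqref{est}, the same is true of $\xi$, $\nu$ and $p$.

\emph{Nontriviality.} Suppose that $(\lambda,\mu,p)=0$. Condition (iii) does not involve $\nu$, so \eqref{est} may be used with $0$ in place of $\nu$. It gives $\xi=0$. Let $\theta\in\R^k$ be the common value in the second equality of \eqref{norm}. Let $z_0$ be the affine function with $z_0(a)=\zeta_a$ and $z_0(b)=\zeta_b$, and put
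\[
z=z_0+g_x^T(g_xg_x^T)^{-1}(\theta-g_xz_0).
\]
This is a $\CC^2$ function of $(\bar q(t),t)$ near the reference curve, so $z\in\A^d$ by Lemma~\ref{chain} and a cutoff. We have $(z(a),z(b))=\zeta$, and $g_xz=\theta$ is constant. Now (ii) reads $|\zeta|^2=0$, which contradicts \eqref{norm}.
\end{proof}

\begin{corollary}\label{cor}
In Theorem~\ref{main}, suppose that $k'=0$ and $C=\{\bar A\}\times M(b)$. Then $\lambda>0$.
\end{corollary}

\begin{proof}
Suppose that $\lambda=0$. Here $\zeta_b=g_x(\bar q(b),b)^T\theta$ for some $\theta$. If $z(a)=0$, then $\zeta_b\cdot z(b)=\theta\cdot I^\alpha_-\big(\cD(g_xz)\big)(b)$. After adding $\theta(b-t)^{\alpha-1}/\Gamma(\alpha)$ to $\nu$, condition (ii) therefore holds for these $z$ without boundary term. Define $(P,\eta)$ by \eqref{change} with this new $\nu$. As above, \eqref{adjP} and \eqref{est} give $\|P\|_{L^{\rho'}(t,b)}\le c\|P\|_{L^1(t,b)}$. So $P=0$ by Lemma~\ref{gron}. Then $\nu=0$ by \eqref{est}, and $p=0$. This contradicts (i).
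\end{proof}

\subsection{Characterization of critical points}

We say that $(\bar q,\bar u)$ is a \emph{critical point} if $\LL$ has zero derivative at this pair along every $\CC^1$ curve of admissible pairs through it. The space $\A^d$ is normed by $|q(a)|+\|\cD q\|_\infty$.

\begin{theorem}\label{crit}
Let $S(t)=\R^d\times\R^m$, $k'=0$ and $C=\{\bar A\}\times M(b)$. Suppose that $f$, $L$ and their first derivatives in $(x,v)$ are continuous in $(x,v,t)$, and that $g_xf_v$ has an essentially bounded right inverse along $(\bar q,\bar u)$. Then $(\bar q,\bar u)$ is a critical point if and only if there are $p,\nu\in L^1$ such that, with $\lambda=1$, we have $H_v=0$ a.e. and
\begin{equation}\label{PS}
\int_a^bp\cdot\cD z\,dt=\int_a^b\big(H_x\cdot z+\nu\cdot\cD(g_xz)\big)dt+\partial_2\ell(\bar e)\cdot z(b)
\end{equation}
for all $z\in\A^d$ with $z(a)=0$.
\end{theorem}

\begin{proof}
Write $q=\bar A+I^\alpha_-w$. By \eqref{cg}, the admissible pairs are the zeros of
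\[
\mathcal E(w,u)=\big(f(q,u,t)-w,\ g_x(q,t)w+R[q]\big),
\]
which is a $\CC^1$ map between $L^\infty$ spaces. With $z=I^\alpha_-\omega$, its derivative at the reference pair is
\[
\mathcal E'(\omega,v)=\big(f_xz+f_vv-\omega,\ \cD(g_xz)\big)=(f_vv-\omega,\ g_x\omega)+\mathcal K(\omega,v).
\]
By Lemma~\ref{memory}, $|\mathcal K(\omega,v)(t)|\le c\|\omega\|_{L^\rho(a,t)}$. The first term on the right is a multiplication operator. By hypothesis it has a bounded pointwise right inverse $\mathcal Q$. Iteration shows that $(\mathcal{KQ})^i:L^\rho\to L^\infty$ has norm at most $(c^i/(i-1)!)^{1/\rho}$. So $\mathcal T=\mathcal Q(\mathrm{Id}+\mathcal{KQ})^{-1}$ is a right inverse of $\mathcal E'$, bounded both in $L^\infty$ and in $L^\rho$.

By the implicit function theorem, $\ker\mathcal E'$ is the set of velocities of admissible $\CC^1$ curves. Thus the pair is critical if and only if $\LL'$ vanishes on $\ker\mathcal E'$. In that case $\LL'=\LL'\mathcal T\mathcal E'$. The functional $-\LL'\mathcal T$ is continuous for the $L^\rho$ norm, so it is represented by some $(p,\nu)\in L^{\rho'}$. We obtain $\LL'+\int(p,\nu)\cdot\mathcal E'\,dt=0$, which is exactly $H_v=0$ together with \eqref{PS}. Conversely, this identity forces $\LL'$ to vanish on $\ker\mathcal E'$.
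\end{proof}

\subsection{Remark 1: the unconstrained problem}

Take $k=k'=0$, $\ell=0$, $S(t)=\R^d\times\R^m$ and $C=\{\bar A\}\times\R^d$. Then \eqref{PS} says that $p=I^\alpha_+H_x$. This linear Volterra equation has bounded coefficients, so $p$ is continuous and
\[
\cD\bar q=H_p,\qquad\DP p=H_x,\qquad H_v=0,\qquad(\bar q(a),p(b))=(\bar A,0).
\]
This is the fractional Pontryagin system of \cite{bour}. Theorem~\ref{crit} gives back its equivalence with criticality, without a global Lipschitz condition. For minimizers, Theorem~\ref{main} and Corollary~\ref{cor} give the same system together with the minimum condition on all of $\R^m$.

\subsection{Remark 2: fractional differential inclusions}

Take $k=0$, $f=v$ and $L=0$, and let $S(t)$ be the graph of a closed-valued map $F(\cdot,t)$ which is Lipschitz uniformly in $t$. The dynamics is $\cD q\in F(q,t)$, and $F$ need not have convex or bounded values. Conditions (iii) and (iv) become
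\[
\xi\in\co\{\xi':(\xi',-p)\in N_{S(t)}(\bar q,\cD\bar q)\},\qquad p\cdot\cD\bar q=\min_{v\in F(\bar q,t)}p\cdot v .
\]
These are the fractional counterparts of the Euler--Lagrange and Weierstrass conditions of \cite{ioff1}.

\section{Examples}\label{s3}

The first two examples are set on $[0,1]$ and use the same open set. For $n\ge2$, let $l_n=c_0/(n\log^2n)$, with $c_0>0$ such that $2\sum l_n<1$. Put $t_2=0$, $t_{n+1}=t_n+2l_n$ and $O=\bigcup_n(t_n,t_n+l_n)$. For small $\delta>0$,
\begin{equation}\label{rough}
\int_0^{1-\delta}|1_O(t+\delta)-1_O(t)|\,dt\ \ge\ \delta\cdot\#\{n:l_n\ge\delta\}\ \ge\ \frac{c}{\log^2\delta}
\end{equation}
with $c>0$. For a function $I^\beta_+\mathfrak m$, where $\beta>0$ and $\mathfrak m$ is a finite measure, the same integral is $O(\delta^{\min(\beta,1)})$, as one sees by translating the kernel. Hence $1_O$ is not a finite sum of such functions. We fix a $\CC^\infty$ function $\psi\ge0$ with $\{\psi>0\}=O$.

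\subsection{A reaction of order exactly $\alpha$}

Let $d=k=1$, $m=2$, $k'=0$, $\ell=0$ and $C=\{(0,0)\}$. Writing $v=(v^1,v^2)$, take
\[
f=v^2,\qquad L=v^1v^2-\psi(t)v^1,\qquad g=x,\qquad S(t)=\R\times[0,1]\times\R .
\]
Admissible pairs have $q=0$ and $u^2=0$, so $\bar u=(1_O,0)$ is a global minimizer. Since $\Omega_t(x,r)=[0,1]\times\{-r\}$, condition \eqref{R} holds.

For any multipliers as in Theorem~\ref{main}, (iii) gives $\xi=0$ and $p=-\lambda1_O$. By (i) we may take $\lambda=1$. Then (ii) gives
\[
\nu=-1_O-I^\alpha_+(\zeta_b\delta_1).
\]
Suppose that $\DP\nu=D^{\alpha-\beta}_+\mathfrak m$ on $(0,1)$ for a finite measure $\mathfrak m$ and some $0<\beta\le\alpha$. Then $\nu-I^\beta_+\mathfrak m$ is a multiple of $I^\alpha_+\delta_1$, which contradicts \eqref{rough}. \emph{So the reaction is neither a finite measure nor a derivative of order less than $\alpha$ of one.} For the same reason, an adjoint equation with measure multipliers would force $\lambda=0$ and $p=0$ here.

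Furthermore, $H=v^1v^2-\psi v^1-1_Ov^2$ is unbounded below on $[0,1]\times\R$ for every $t$. So the restriction on the normal velocity in (iv) is needed.

\subsection{Failure without the regularity condition}

Keep the same cost and control set. Take $d=2$, $f=(x_2,v^2)$, $g=x_1$, and fix both endpoints at $0$. Again $\bar q=0$, $\bar u=(1_O,0)$ is a global minimizer, and the standing assumptions hold. But $\Omega_t(x,r)$ is empty unless $r=-x_2$, so \eqref{R} fails.

Suppose that (ii) and (iii) hold with integrable $p,\xi,\nu$. Then $\xi=(0,p_1)$ and $p_2=-\lambda1_O$. Testing (ii) with $z=(0,I^\alpha_-\omega)$ gives
\[
-\lambda1_O=I^\alpha_+\big(p_1\,dt+(\zeta_b)_2\,\delta_1\big).
\]
By \eqref{rough}, $\lambda=0$. Applying $I^{1-\alpha}_+$ and differentiating, we get $p_1=0$. Thus (i) fails, and \eqref{R} cannot be omitted from Theorem~\ref{main}.

\subsection{A nonconvex problem on the sphere}\label{sphere}

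Let $d=m=3$, $f=v$, $g=|x|^2-1$ and $L=(|v|^2-1)^2+V(x_3,t)$, with $V$ of class $\CC^1$. The initial point is fixed, $\ell=0$, and there is no other constraint. Since $g_xf_v=2x^T$, condition \eqref{R} holds and all values in $U(t)$ are regular.

For any Pontryagin minimizer, Corollary~\ref{cor} and (iii) give $\lambda=1$ and $p=-4(|\bar u|^2-1)\bar u$. By (iv), $\bar u(t)$ minimizes $(|v|^2-1)^2+p\cdot v$ on the plane $\bar q\cdot v=\bar q\cdot\bar u$. This forces $|\bar u|\ge1$ a.e. Indeed, if $|\bar u(t)|<1$, then $\bar u(t)$ is a convex combination of two unit vectors of this plane, and one of them gives a smaller value.

\section{A fractional Noether theorem under constraints}\label{s4}

We call \emph{extremal} an admissible pair $(\bar q,\bar u)$ together with multipliers satisfying (ii) and (iii), where $p,\xi,\nu\in L^1$. Section~\ref{s3} shows that $p$ may be discontinuous. The series of \cite{bour}, which involves all the derivatives of $p$, is then undefined. For $X\in\A^d$ we use instead
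\[
\mathcal J_X(\tau)=\int_\tau^b\int_{-\infty}^\tau p(t)\cdot X(s)\,\Lambda(t-s)\,ds\,dt .
\]
The inner integral is at most $c|p(t)|(t-\tau)^{-\alpha}$ in absolute value. So the double integral converges absolutely for a.e. $\tau$, and $\mathcal J_X\in L^1$. The expression itself is not new. For $X\in\CC^1$, an integration by parts turns it into the Noether operator of Lukashchuk \cite{luka}; see also \cite{atan}. What we show is that it is conserved in the presence of the reactions $\nu$ and $\mu$ and of nonsmooth constraints.

\begin{lemma}[Transfer formula]\label{transfer}
Consider an extremal. Let $X\in\A^d$ satisfy $g_xX=0$ on $[a,b]$, and $\partial_xh_i\cdot X=0$ $\mu_i$-a.e. for each $i$. Then $\mathcal J_X$ is a.e. equal to an absolutely continuous function, which satisfies
\[
\frac{d}{d\tau}\mathcal J_X=p\cdot\cD X-\xi\cdot X,\qquad\mathcal J_X(b)=\big(\lambda\partial_2\ell(\bar e)+\zeta_b\big)\cdot X(b).
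\]
\end{lemma}

\begin{proof}
Let $\chi\in\CC^1([a,b],\R)$ with $\chi(a)=0$. Lemma~\ref{chain}, applied to the product, gives $\chi X\in\A^d$ and
\[
\cD(\chi X)(t)=\chi(t)\,\cD X(t)+\int_{-\infty}^t\big(\chi(t)-\chi(s)\big)X(s)\Lambda(t-s)\,ds .
\]
Take $z=\chi X$ in (ii). The terms containing $\nu$ and $\mu$ vanish. Write $\chi(t)-\chi(s)=\int_{\max(s,a)}^t\dot\chi$ and use Fubini's theorem. This gives
\[
\int_a^b\chi\,(p\cdot\cD X-\xi\cdot X)\,dt+\int_a^b\dot\chi\,\mathcal J_X\,d\tau=\chi(b)\big(\lambda\partial_2\ell(\bar e)+\zeta_b\big)\cdot X(b).
\]
Since $\chi$ is arbitrary, the lemma follows.
\end{proof}

\begin{definition}\label{sym}
Let $\phi_s$ be the flow of an affine vector field $x\mapsto Bx+x_0$. Let $\psi_s(x,v,t)\in\R^m$ satisfy $\psi_0=v$ and have a derivative $\Upsilon(x,v,t)$ at $s=0$ which is continuous in $(x,v)$. The pair $(\phi_s,\psi_s)$ is a \emph{symmetry} if, for all $s$ and $t$, it maps $S(t)$ into itself, $\phi_s$ maps $M(t)$ into itself, and
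\[
L(\phi_s,\psi_s,t)=L,\qquad f(\phi_s,\psi_s,t)=e^{sB}f,\qquad h(\phi_s,t)=h .
\]
\end{definition}

\begin{theorem}\label{noether}
Given a symmetry in the sense of Definition~\ref{sym} and an extremal, put $X=B\bar q+x_0$. Then
\[
\mathcal J_X(\tau)=\big(\lambda\partial_2\ell(\bar e)+\zeta_b\big)\cdot X(b)\qquad\text{for a.e. }\tau\in[a,b].
\]
\end{theorem}

\begin{proof}
The invariance of $M(t)$ and of $h$ gives $g_xX=0$ and $h_xX=0$. At each point of $S(t)$, both $(Bx+x_0,\Upsilon)$ and its opposite are tangent to $S(t)$. This vector is therefore orthogonal to the regular normals, and by continuity to the limiting normals. For $(p',\xi')\in\Sigma(t)$ we obtain
\[
\xi'\cdot X=H_x\cdot X+H_v\cdot\Upsilon=\frac{d}{ds}\Big|_{s=0}H(\phi_s,\psi_s,p',\lambda,t)=p'\cdot Bf=p'\cdot\cD X .
\]
The equality of the extreme terms is linear in $(p',\xi')$, so by (iii) it holds for $(p,\xi)$. Lemma~\ref{transfer} concludes the proof.
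\end{proof}

In the unconstrained setting of \cite{bour}, the notion of invariance used there gives $p\cdot\cD X=X\cdot\DP p$, where $X$ is the generator evaluated along $\bar q$; see \cite{fred}. Lemma~\ref{transfer} then yields $\mathcal J_X=0$ as soon as $X\in\A^d$. It thus applies to every solution covered by the Noether theorem of \cite{bour} for $\alpha<1$, and it needs neither $\CC^\infty$ regularity nor a convergence condition.

\begin{example}
The problem of Section~\ref{sphere} is invariant under rotations about the third axis $\mathbf e_3$, and $\zeta_b$ is normal to the sphere. Every Pontryagin minimizer therefore satisfies, for a.e. $\tau$,
\[
\int_\tau^b\int_{-\infty}^\tau\big(|\bar u(t)|^2-1\big)\,\frac{\det\big(\mathbf e_3,\bar q(s),\bar u(t)\big)}{(t-s)^{1+\alpha}}\,ds\,dt=0 .
\]
\end{example}

\appendix
\section{Proofs of the technical lemmas}\label{app}

We use the standard results on measurable selections, Castaing representations and normal integrands \cite[Chapter 14]{rock}. Ekeland's principle \cite{ekel} is used in the following form. Let $F$ be continuous on a complete metric space, let $F(Z_0)\le\inf F+\tau$ and let $\eps>0$. Then there is $Z_1$, with $F(Z_1)\le F(Z_0)$ and $d(Z_0,Z_1)\le\tau/\eps$, which minimizes $F+\eps d(\cdot,Z_1)$.

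\subsection{Proof of Lemma~\ref{dense}}\label{appdense}

Let $(a_i)$ be measurable selections of $U$ whose values are dense in $U(t)$ for a.e. $t$. The function $(t,y',v')\mapsto\dist(v',\Omega_t(y'))$ is a normal integrand, hence jointly measurable. The set of $t$ at which $a_i(t)$ is not $j$-regular is the projection of the measurable set of $(t,y,y',v')$ defined by
\begin{gather*}
(y,v')\in G(t),\qquad\max\big(|y-\bar y(t)|,|y'-\bar y(t)|,|v'-a_i(t)|\big)<1/j,\\
\dist(v',\Omega_t(y'))>j|y-y'| .
\end{gather*}
It is therefore Lebesgue measurable. Put $v_{ij}(t)=a_i(t)$ if $a_i(t)$ is $j$-regular and $|a_i(t)|\le j$, and $v_{ij}(t)=\bar u(t)$ otherwise. This function is bounded and $\max(j,K)$-regular. If $v$ is $\kappa$-regular, then every point of $U(t)$ within $1/(2\kappa)$ of $v$ is $2\kappa$-regular. So $v$ is a limit of values $v_{ij}(t)$. It remains to enumerate the $v_{ij}$.\qed

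\subsection{A space of approximate trajectories}\label{appspace}

The rest of the appendix proves Lemma~\ref{approx}. Constants may now depend on $\kappa$ and on $v_0,\dots,v_n$. They do not depend on the parameters $\tau$, $\eps$, $j$, $\theta$ introduced below.

Put $\sigma=1/(4\kappa)$, $\delta=\sigma/\kappa$ and $V(t)=\{v_0(t),\dots,v_n(t)\}$. For $\sigma\le s\le3\sigma$, let
\[
G_s(t)=\{(y,v)\in G(t):\ |y-\bar y(t)|\le\delta,\ \dist(v,V(t))\le s\}.
\]
Regularity and measurable selection give the following property.
\begin{itemize}
\item[($*$)] If $(y,v)$ is a measurable selection of $G_{3\sigma}$, and $y'$ is measurable with $|y'-\bar y|\le\delta$, then there is a measurable $v'\in\Omega_t(y')$ with $|v'-v|\le\kappa|y'-y|$ a.e.
\end{itemize}
Let $\mathcal Z$ be the set of $Z=(A,y,v,s)$, where $A\in\R^d$, $s\in[\sigma,3\sigma]$ and $(y,v)=(x,r,v)$ is a measurable selection of $G_s$. It is complete for the distance
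\[
d(Z,Z')=|A-A'|+\|y-y'\|_1+\|v-v'\|_1+|s-s'| .
\]
To $Z$ we attach $w_Z=f(x,v,t)$, $q_Z=A+I^\alpha_-w_Z$, $Y_Z=Y(A,w_Z)$, $e_Z=(q_Z(a),q_Z(b))$ and
\[
\LL(Z)=\ell(e_Z)+\int_a^bL(x,v,t)\,dt .
\]
The functions $(y,v)$ are uniformly bounded, so $\|w_Z-w_{Z'}\|_\rho\le c\,d(Z,Z')^{1/\rho}$. Hence all these quantities are uniformly continuous on bounded subsets of $\mathcal Z$, with values in $\CC^0$ for $q_Z$ and $Y_Z$.

We call $Z$ \emph{exact} if $y=Y_Z$ a.e. The exact points form a closed set. For such a point, $(q_Z,v)$ satisfies the dynamics and the mixed constraint, and $g(q_Z(t),t)$ is constant by \eqref{cg}. The point $\bar Z=(\bar A,\bar y,\bar u,2\sigma)$ is exact. Let $\mathcal B(r_0)$ denote the closed ball of radius $r_0$ around it. We fix $r_0\in(0,\sigma/4]$ so small that for $Z\in\mathcal B(2r_0)$:
\begin{itemize}
\item $\|Y_Z-\bar y\|_\infty\le\delta/2$;
\item $\LL(Z)\ge\LL(\bar Z)$ whenever $Z$ is exact and $(q_Z,v)$ is admissible.
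\end{itemize}

\begin{lemma}\label{corr}
For all small $\tau>0$ and all $Z\in\mathcal B(r_0)$ with $\|y-Y_Z\|_1\le\tau^2$, there is an exact $Z'$ with $d(Z,Z')\le c\tau^{1/\rho}$.
\end{lemma}

\begin{proof}
Put $y^0=Y_Z$. The set where $|y-y^0|>\tau$ has measure at most $\tau$. Apply ($*$) with target $y^0$, starting from $(\bar y,\bar u)$ on this set and from $(y,v)$ elsewhere. We obtain $v^0\in\Omega_t(y^0)$ with
\[
\dist(v^0,V)\le s+\kappa\tau,\qquad\|v^0-v\|_1\le c\tau,\qquad\|f(x^0,v^0,\cdot)-w_Z\|_\rho\le c\tau^{1/\rho}.
\]
Define $y^{i+1}=Y(A,f(x^i,v^i,\cdot))$, and choose $v^{i+1}\in\Omega_t(y^{i+1})$ by ($*$), starting from $(y^i,v^i)$. As long as this is possible, \eqref{causal} gives $\|y^1-y^0\|_\infty\le c\tau^{1/\rho}$ and
\[
|y^{i+1}(t)-y^i(t)|^\rho\le c\int_a^t|y^i-y^{i-1}|^\rho\,dt' .
\]
Therefore $\|y^{i+1}-y^i\|_\infty+\|v^{i+1}-v^i\|_\infty\le c\tau^{1/\rho}(c^i/i!)^{1/\rho}$. These bounds have sum at most $c\tau^{1/\rho}$. Since $|y^0-\bar y|\le\delta/2$ and $s\le5\sigma/2$, the hypotheses of ($*$) hold at every step when $\tau$ is small. The sequences converge uniformly. Their limits, with the same $A$ and with radius $s+c\tau^{1/\rho}\le3\sigma$, form the required exact point.
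\end{proof}

\subsection{Two applications of Ekeland's principle}

Let $0<\eps<r_0/2$, and put $\LL_\eps=\LL-\LL(\bar Z)+\eps^2$ and
\[
\varphi(Z)=\max\Big\{\LL_\eps(Z),\ \dist(e_Z,C),\ \max_{i,t}h_i(q_Z(t),t)\Big\}.
\]
This function is positive at the exact points of $\mathcal B(2r_0)$. Indeed, if $\varphi(Z)\le0$, then $q_Z(a)\in M(a)$, so $g(q_Z,\cdot)=0$. The pair $(q_Z,v)$ would be admissible with a cost below $\LL(\bar Z)$.

Since $\varphi(\bar Z)=\eps^2$, Ekeland's principle gives an exact $Z^\eps$ with $d(Z^\eps,\bar Z)\le\eps$ and $0<m_0:=\varphi(Z^\eps)\le\eps^2$, such that
\begin{equation}\label{ek1}
\varphi(Z)+\eps\,d(Z,Z^\eps)\ge m_0\qquad\text{for all exact }Z\in\mathcal B(2r_0).
\end{equation}
Write $e^\eps=e_{Z^\eps}$ and let $e_0$ be a point of $C$ nearest to $e^\eps$. Then $|e^\eps-e_0|\le m_0$. Put
\[
D(Z)=\frac{|e_Z-e_0|^2+m_0^2}{2m_0}\ \ge\ \dist(e_Z,C).
\]
Let $\tilde\varphi$ be defined as $\varphi$, with $D$ in place of the distance. Then $\tilde\varphi\ge\varphi$ and $\tilde\varphi(Z^\eps)=m_0$. For $j\ge1$, set
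\[
\varphi_j=\frac1j\log\Big(\exp(j\LL_\eps)+\exp(jD)+\sum_i\int_a^b\exp\big(jh_i(q_Z(t),t)\big)dt\Big),\qquad F_j=\varphi_j+j\|y-Y_Z\|_2^2 .
\]
We have $\varphi_j\ge0$. The functions $h_i(q_Z(\cdot),\cdot)$ are equicontinuous, so $\varphi_j\to\tilde\varphi$ uniformly on $\mathcal B(2r_0)$. In particular $F_j(Z^\eps)\to m_0$.

We claim that the infimum of $F_j+\eps d(\cdot,Z^\eps)$ on $\mathcal B(r_0)$ also tends to $m_0$. At a point where this function is at most $m_0+1$, we have $\|y-Y_Z\|_2^2\le(m_0+1)/j$. By Lemma~\ref{corr}, such a point is at distance $o(1)$ from an exact point of $\mathcal B(2r_0)$, uniformly as $j\to\infty$. The claim follows from \eqref{ek1} and the uniform continuity of $\varphi$.

We now apply Ekeland's principle to $F_j+\eps d(\cdot,Z^\eps)$, starting from $Z^\eps$. With the triangle inequality, it gives points $Z_j\to Z^\eps$ such that
\begin{equation}\label{ek2}
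F_j(Z')-F_j(Z_j)\ge-2\eps\,d(Z',Z_j)\qquad\text{for all }Z'\in\mathcal B(r_0).
\end{equation}
We shall take $\eps$ small and then $j$ large. In particular $d(Z_j,\bar Z)\le2\eps<r_0$. Write $Z_j=(A,y,v,s)$, $w=w_{Z_j}$, $q=q_{Z_j}$ and $Y_j=Y_{Z_j}$. With all functions evaluated at $Z_j$, define
\begin{gather*}
\lambda=\exp\big(j(\LL_\eps-\varphi_j)\big),\quad\lambda'=\exp\big(j(D-\varphi_j)\big),\quad d\mu_i=\exp\big(j(h_i(q(t),t)-\varphi_j)\big)dt,\\
\zeta=\lambda'\,\frac{e_{Z_j}-e_0}{m_0},\qquad\eta=2j(Y_j-y),\qquad E=\{t:|y-\bar y|\ge\delta\text{ or }|v-\bar u|\ge\delta\}.
\end{gather*}
Since $|E|\le2\eps/\delta$, property (a) holds for small $\eps$.

We check (b). We have $\lambda+\lambda'+\|\mu\|=1$. As $j\to\infty$, $\varphi_j(Z_j)\to m_0>0$, so the mass of $\mu_i$ on $\{h_i(q,\cdot)\le0\}$ tends to $0$. Also $\zeta-\hat\zeta\to0$, where $\hat\zeta=\lambda'(e^\eps-e_0)/m_0\in N_C(e_0)$. If $|e^\eps-e_0|=m_0$, then $|\hat\zeta|=\lambda'$. Otherwise $D(Z^\eps)<m_0$, and then $\lambda'\to0$. In both cases $|\zeta|-\lambda'\to0$.

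Finally, the $\CC^1$ map $(x_a,x_b)\mapsto g(x_b,b)-g(x_a,a)$ vanishes at $e^\eps$ and at $e_0$, and both points tend to $\bar e$ as $\eps\to0$. Its derivative at $\bar e$, applied to $e^\eps-e_0$, is thus $o(1)|e^\eps-e_0|$. Applied to $\hat\zeta$, it is $o(1)$ as $\eps\to0$, uniformly in $j$. This proves (b).

\subsection{Three variations and end of the proof of Lemma~\ref{approx}}\label{appvar}

With $T$ as in (c), define $\pi\in\R^d$ and $P\in L^{\rho'}$ by
\[
T(B+I^\alpha_-\omega)=\pi\cdot B+\int_a^bP\cdot\omega\,dt\qquad(B\in\R^d,\ \omega\in L^\rho).
\]
For $Z'=(A',y',v',s')$ put
\[
W(Z')=\Big(A',\ w_{Z'},\ y',\ \int_a^bL(x',v',t)\,dt,\ \|y'\|_2^2\Big)\in\R^d\times L^\rho\times L^2\times\R^2 .
\]
Expanding the square in $F_j$, we can write $F_j=\Psi\circ W$. By Lemma~\ref{memory}, the function $\Psi$ is $\CC^1$ and weakly sequentially continuous on this Banach space. The chain rule gives
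\begin{equation}\label{der}
\Psi'(W(Z_j))\big(W(Z')-W(Z_j)\big)=\pi\cdot(A'-A)+\int_a^b\big(\mathcal H_t(y',v')-\mathcal H_t(y,v)\big)dt,
\end{equation}
where $\mathcal H_t(y',v')=H(x',v',P(t),\lambda,t)+j|y'-Y_j(t)|^2$.

\emph{Variation of the initial point.} Changing only $A$ in \eqref{ek2} gives $|\pi|\le2\eps$. This proves (c).

\emph{Diffuse variations.} Let $(y',v')$ be a measurable selection of $G_s$, and let $Z'=(A,y',v',s)$. For $\theta\in(0,1)$ and $l\ge1$, let $Z^{l}$ agree with $Z'$ where the fractional part of $lt$ is less than $\theta$, and with $Z_j$ elsewhere. As $l\to\infty$,
\[
W(Z^l)\rightharpoonup W(Z_j)+\theta\big(W(Z')-W(Z_j)\big),\qquad d(Z^l,Z_j)\to\theta\,d(Z',Z_j).
\]
For small $\theta$ and large $l$ we may use \eqref{ek2}. Let $l\to\infty$, divide by $\theta$ and let $\theta\to0$. By \eqref{der},
\[
\int_a^b\Big(\mathcal H_t(y',v')-\mathcal H_t(y,v)+2\eps|y'-y|+2\eps|v'-v|\Big)dt\ge0 .
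\]
Selections can be glued along measurable sets, so the integrand is nonnegative a.e. We apply this to a Castaing representation of $G_s$. For a.e. $t$ we obtain
\begin{equation}\label{point}
\mathcal H_t(y(t),v(t))\le\mathcal H_t(y',v')+2\eps|y'-y(t)|+2\eps|v'-v(t)|\qquad\text{for all }(y',v')\in G_s(t).
\end{equation}
If $t\notin E$, the sets $G_s(t)$ and $G(t)$ coincide near $(y(t),v(t))$. Fermat's rule and the sum rule for a Lipschitz perturbation \cite[Chapter 10]{rock} then show that
$-\nabla\mathcal H_t=(\eta-(H_x,0),-H_v)$ is within $3\eps$ of $N_{G(t)}(y(t),v(t))$. This is the first part of (d).

For (e), take $y'=Y_j(t)$ in \eqref{point}. By the regularity of $v_i(t)$, there is $v'\in\Omega_t(y')$ with $|v'-v_i(t)|\le\kappa\delta=\sigma$, and $(y',v')\in G_s(t)$. The quadratic term of $\mathcal H_t$ vanishes at $y'$ and is nonnegative at $y(t)$. So (e) holds with error $c\eps$.

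\emph{Variation of the radius.} On $E$ the localization may be active, and \eqref{point} does not bound $\eta$ there. This is why $s$ is an unknown. For small $\theta>0$, let $E_\theta=\{t\in E:|Y_j-y|\ge\theta\}$ and
\[
y^\theta=y+\theta\,1_{E_\theta}\frac{Y_j-y}{|Y_j-y|} .
\]
This point lies between $y$ and $Y_j$, so $|y^\theta-\bar y|\le\delta$. By ($*$) there is $v^\theta\in\Omega_t(y^\theta)$ with $|v^\theta-v|\le\kappa\theta1_{E_\theta}$. Then $Z^\theta=(A,y^\theta,v^\theta,s+\kappa\theta)$ belongs to $\mathcal B(r_0)$, and both $d(Z^\theta,Z_j)$ and $\|W(Z^\theta)-W(Z_j)\|$ are at most $c\theta$. On $E_\theta$ we have
\[
\mathcal H_t(y^\theta,v^\theta)-\mathcal H_t(y,v)\le c\theta(1+|P|)-\theta|\eta|+j\theta^2,
\]
and this difference is zero elsewhere. Insert this in \eqref{der} and \eqref{ek2}, divide by $\theta$, and let $\theta\to0$ with $j$ fixed. We get
\[
\|\eta\|_{L^1(E)}\le c\int_E(1+|P|)\,dt+c\eps\le c\,\eps^{1/\rho}\big(1+\|P\|_{\rho'}\big),
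\]
where the last step uses $|E|\le2\eps/\delta$. For small $\eps$ this is the second part of (d), and Lemma~\ref{approx} is proved.\qed

\end{document}
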